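# On the optimal use of the approximation step in the semismooth\* Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth\* Newton method for the inclusion $0\in F(x)$ projects the point $(x,0)$ onto the graph of $F$ and then linearizes the graph. We ask whether $(x,0)$ is the right point to project, and show that it is not. For closed convex multifunctions, no method that projects only such points can guarantee an error below $k^{-Ck}$ after $k$ projections. By projecting suitably displaced points we attain the error $2^{-ck^2}$ under metric subregularity alone, also for non-isolated solutions. This rate is optimal among all deterministic and randomized methods, even if they have access to all generalized derivatives at the computed graph points. Consequently, the complexity of linearly regular convex feasibility problems in fixed dimension is of the exact order $\sqrt{\log(1/\varepsilon)}$ projections.

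**Key words.** Newton method, semismoothness\*, approximation step, convex multifunction, metric subregularity, oracle complexity.

**AMS Subject classification.** 65K10, 49J53, 90C25, 90C60.

## 1 Introduction

Newton-type methods for nonsmooth equations go back to Kummer [14] and to Qi and Sun [19]. In 2019, Gfrerer and Outrata [9] carried them over to inclusions

$$0\in F(x)\tag{1}$$

with a closed-graph multifunction $F$. An iteration of their method has two parts. The *approximation step* projects $(x,0)$, possibly inexactly, onto the graph of $F$. The *Newton step* linearizes the graph at the resulting point by means of the limiting coderivative. If $F$ is semismooth\* and the linearizations are uniformly regular, the method converges locally superlinearly. The regularity requirement was analyzed further in [10] and [3], and a semilocal theory is given in [23]. In these works the approximation step only has to supply a usable graph point near $(x,0)$.

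The first class of semismooth\* mappings exhibited in [9] consists of the closed convex multifunctions. For them, (1) is the problem of intersecting a convex set with a subspace, to which every convex feasibility problem can be reduced [18]. Under an error bound, the classical projection methods converge linearly [1]. Pang [17] obtained multi-step superlinear convergence by accumulating supporting hyperplanes, and further superlinear methods appear in [2] and [6]. Explicit superlinear rates usually rest on extra structure, such as smoothness or semialgebraicity [4]. An exception is Newton's method for one convex equation in one unknown, where an inequality of Radzik [20] yields the rate $(C/k)^k$; see also [8] and [25]. We know of no rate faster than $k^{-O(k)}$ that follows from convexity and an error bound alone.

A routine that projects onto the graph can, however, be applied to any point. So it is natural to ask which points should be projected, and how fast (1) can then be solved. For metrically subregular closed convex multifunctions in fixed dimension, we obtain the following answer.

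- Accuracy $\varepsilon$ can be reached with $O(\sqrt{\log(1/\varepsilon)})$ projections. No generalized derivative has to be computed, and solutions need not be isolated.
- No method needs fewer than $\Omega(\sqrt{\log(1/\varepsilon)})$ projections in the worst case, even with randomization and complete local knowledge of the graph at the computed points.
- Every method that projects only points $(x,0)$ needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ projections in the worst case. This includes the method of [9] with exact approximation steps.

The idea is to exchange the roles of points and normals. We guess an element of the coderivative at the solution and displace $(x,0)$ in the corresponding normal direction, by much more than the current error. The projection then yields either a very accurate component of the Newton step or a cut that improves the guess. The cuts remain valid at all finer scales, so their cost is paid only once.

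Several ingredients have predecessors. Points shifted by a multiplier are projected in splitting methods such as that of Spingarn [24]. Bisection of slopes is used in the sandwich algorithm for convex functions of one variable [22]. The alternative between an accurate prediction and a volume-reducing cut is borrowed from contextual search [7, 15, 11]. Our lower bounds use the resisting-oracle technique of Nemirovsky and Yudin [16].

Section 2 recalls the method of [9] and provides two lemmas. In Section 3 we introduce the displaced approximation step. Section 4 contains the new method, first for isolated solutions, where convexity can be relaxed considerably, and then for general convex multifunctions. The lower bounds and the comparison with the original method are the subject of Section 5.

We use Euclidean norms, and $\|\cdot\|_F$ is the Frobenius norm. The closed ball with center $x$ and radius $r$ is $\mathcal B_r(x)$, and $e_i$ is the $i$-th unit vector. We write $\operatorname{gph}$ for graphs, $\operatorname{epi}$ for epigraphs and $\sigma_K$ for the support function of a set $K$. Logarithms are to the base 2. A *convex body* is a compact convex set with nonempty interior.

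## 2 Preliminaries

Throughout, $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph, $S:=F^{-1}(0)$ is nonempty and $s:=n+m$.

**Definition 2.1.**

(i) A vector $v$ is a *proximal normal with constant* $\varrho\ge0$ to a closed set $G$ at $\bar z\in G$ if $\langle v,z-\bar z\rangle\le\varrho\|z-\bar z\|^2$ for all $z\in G$. The *limiting normal cone* $N_G(\bar z)$ consists of all limits of proximal normals at points tending to $\bar z$.

(ii) The *limiting coderivative* of $F$ is given by $D^*F(x,y)(b):=\{u\mid(u,-b)\in N_{\operatorname{gph}F}(x,y)\}$.

(iii) $F$ is *metrically subregular* at $(\bar x,0)\in\operatorname{gph}F$ with modulus $\kappa$ if

$$\operatorname{dist}(x,S)\le\kappa\|y\|\tag{2}$$

for all $(x,y)\in\operatorname{gph}F$ with $x$ near $\bar x$. It is *strongly* metrically subregular there if, in addition, $\bar x$ is isolated in $S$.

We always take $\kappa\ge1$. If $G$ is convex, every limiting normal is proximal with constant $0$. For $m=n$ the method of [9] reads as follows.

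**Algorithm 1** (semismooth\* Newton method). As long as $x^{(k)}\notin S$:

1. Compute $(\hat x,\hat y)\in\operatorname{gph}F$ as an exact or approximate projection of $(x^{(k)},0)$.
2. Choose $n\times n$ matrices $A,B$ such that $A$ is nonsingular and the rows of $(A\ \ {-B})$ belong to $N_{\operatorname{gph}F}(\hat x,\hat y)$. Set $x^{(k+1)}:=\hat x-A^{-1}B\hat y$.

If the graph is convex, then by [9, Proposition 3.4 and Theorem 4.4] this method converges locally superlinearly to $\bar x\in S$, or stops at a solution, provided that in all iterations

$$\|(\hat x-\bar x,\hat y)\|\le L\|x^{(k)}-\bar x\|,\qquad\|A^{-1}\|\,\|(A\ \ B)\|_F\le M\tag{3}$$

with fixed $L$ and $M$. We will need coderivative elements only at solutions, and only their existence.

**Lemma 2.2.** *Let $\bar x\in S$ and $\|u\|=1$. Assume that one of the following holds.*

(i) *$F$ is strongly metrically subregular at $(\bar x,0)$ with modulus $\kappa$.*

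(ii) *Inequality (2) holds on all of $\operatorname{gph}F$, and $\bar x$ maximizes $\langle u,\cdot\rangle$ over $S$.*

*Then $u\in D^*F(\bar x,0)(\bar b)$ for some $\bar b$ with $\|\bar b\|\le\kappa$.*

*Proof.* In both cases $\langle u,x-\bar x\rangle\le\operatorname{dist}(x,S)\le\kappa\|y\|$ for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,0)$. Hence $(\bar x,0)$ is a local minimizer over $\operatorname{gph}F$ of the finite convex function $\kappa\|y\|-\langle u,x\rangle$. The optimality condition [21, Theorem 8.15] gives $0\in\{-u\}\times\mathcal B_\kappa(0)+N_{\operatorname{gph}F}(\bar x,0)$. ∎

For a convex body $P\subset\mathbb R^m$ with centroid $b$ we use two classical facts. Every closed halfspace containing $b$ contains at least the fraction $1/\mathrm e$ of the volume of $P$ [13], and $b-\frac1m(P-b)\subset P$ [5]. They imply a shallow-cut estimate of a well-known type, cf. [15].

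**Lemma 2.3.** *Let $y\in\mathbb R^m$ and $\tau>0$ satisfy $\max_{b'\in P}\langle b'-b,y\rangle>2m^2\tau$. Then $P':=\{b'\in P\mid\langle b'-b,y\rangle\ge-\tau\}$ fulfills $\operatorname{vol}P'\le2^{-1/4}\operatorname{vol}P$.*

*Proof.* By the second fact there is some $c\in P$ with $\langle c-b,y\rangle<-2m\tau$. Put $P^-:=\{b'\in P\mid\langle b'-b,y\rangle\le0\}$. The set $\frac1{2m}c+(1-\frac1{2m})P^-$ is contained in $P\setminus P'$. By the first fact its volume is at least $(1-\frac1{2m})^m\operatorname{vol}P/\mathrm e\ge\operatorname{vol}P/(2\mathrm e)$. Finally, $1-1/(2\mathrm e)<2^{-1/4}$. ∎

## 3 A displaced approximation step

In this section we approximate a single linear functional $\langle u,\bar x\rangle$ of a solution.

**Assumption 1.** We have $\bar x\in S$, $\|u\|=1$ and $\|\bar b\|\le\kappa$, and $(u,-\bar b)$ is a proximal normal with constant $\varrho$ to $\operatorname{gph}F$ at $(\bar x,0)$.

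Let $x$ be an iterate with error at most $r$, let $b$ be a guess for the unknown vector $\bar b$, and let $\delta>0$. The *displaced approximation step* computes $(\hat x,\hat y)\in\operatorname{gph}F$ with

$$\|(\hat x,\hat y)-p\|^2\le\operatorname{dist}(p,\operatorname{gph}F)^2+r^2,\qquad\text{where}\quad p:=(x,0)+\frac r\delta(u,-b).\tag{4}$$

We count this as one projection. An exact projection of $p$ is of course admissible.

**Proposition 3.1.** *Let Assumption 1 hold. Let $r,\delta>0$ satisfy $\|x-\bar x\|\le r$ and $4\varrho r\le\delta$, and let $(\hat x,\hat y)\in\operatorname{gph}F$ fulfill (4). Then*

$$-\delta r\le\langle u,\hat x\rangle-\langle b,\hat y\rangle-\langle u,\bar x\rangle\le3\langle\bar b-b,\hat y\rangle+5\delta r,\tag{5}$$

$$\langle b'-b,\hat y\rangle\ge-5\delta r\qquad\forall b'\in\mathcal B_\delta(\bar b).\tag{6}$$

*Proof.* Put $w:=(\hat x-\bar x,\hat y)$ and $t:=\|w\|/r$. The middle term of (5) is $\xi:=\langle(u,-b),w\rangle$. Since $(\bar x,0)\in\operatorname{gph}F$, relation (4) gives $\|(\hat x,\hat y)-p\|^2\le\|(\bar x,0)-p\|^2+r^2$, that is,

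$$\|w\|^2-2\langle x-\bar x,\hat x-\bar x\rangle-\frac{2r}\delta\,\xi\le r^2 .$$

Hence

$$\xi\ge\tfrac12\delta r\,(t^2-2t-1)\ge-\delta r.\tag{7}$$

On the other hand, Assumption 1 yields

$$\xi=\langle\bar b-b,\hat y\rangle+\langle(u,-\bar b),w\rangle\le\langle\bar b-b,\hat y\rangle+\tfrac14\delta r\,t^2.\tag{8}$$

Writing $\xi=3\xi-2\xi$ and using (8) and (7), we get

$$\xi\le3\langle\bar b-b,\hat y\rangle+\delta r\,(1+2t-\tfrac14t^2)\le3\langle\bar b-b,\hat y\rangle+5\delta r,$$

which completes (5). For $b'\in\mathcal B_\delta(\bar b)$ the same two inequalities give

$$\langle b'-b,\hat y\rangle\ge\langle\bar b-b,\hat y\rangle-\delta rt\ge\delta r\,(\tfrac14t^2-2t-\tfrac12)\ge-5\delta r.\qquad∎$$

For $u=e_i$, the number $\langle u,\hat x\rangle-\langle b,\hat y\rangle$ is the $i$-th component of the Newton step $\hat x-A^{-1}B\hat y$, where $A$ is the identity and $b$ is the $i$-th row of $B$. Suppose that $\bar b$ is known to lie in a convex body $P$ with centroid $b$. If $P$ is thin in the direction $\hat y$, then (5) certifies that this component is accurate. Otherwise (6) removes a fixed fraction of $P$.

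**Algorithm 2** (one component of the Newton step). Input: $u$, $x$, a radius $r$, a tolerance $\omega\in(0,r]$ and a convex body $P\subset\mathbb R^m$, which is overwritten. Set $\delta:=\omega/(35m^2r)$.

1. Let $b$ be the centroid of $P$ and compute $(\hat x,\hat y)\in\operatorname{gph}F$ satisfying (4).
2. If $\max_{b'\in P}\langle b'-b,\hat y\rangle\le10m^2\delta r$, return $\langle u,\hat x\rangle-\langle b,\hat y\rangle$.
3. Otherwise perform the *cut* $P:=\{b'\in P\mid\langle b'-b,\hat y\rangle\ge-5\delta r\}$ and go to 1.

A call uses one projection per cut, plus one more. The next statement bounds the number of cuts independently of the number of calls.

**Proposition 3.2.** *Let Assumption 1 hold and let $q\in(0,1]$. Consider any number of successive calls of Algorithm 2 with the same $u$, where $P$ is initialized as $\mathcal B_{2\kappa}(0)$ and passed on from each call to the next. Assume that the input of every call satisfies*

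$$\|x-\bar x\|\le r,\qquad qr\le\omega\le r,\qquad140m^2\varrho r^2\le\omega.$$

*Then every call returns $\langle u,\bar x\rangle$ with an error of at most $\omega$. All calls together perform at most $4m\log(70m^2\kappa/q)$ cuts.*

*Proof.* In each call we have $4\varrho r\le\delta$ and $\delta\ge\delta_*:=q/(35m^2)$. Initially $\mathcal B_{\delta_*}(\bar b)\subset P$, and by (6) every cut preserves this inclusion. By Lemma 2.3 with $\tau=5\delta r$, after $N$ cuts we have

$$\delta_*^m\le2^{-N/4}(2\kappa)^m .$$

This is the asserted bound on $N$, and it shows that every call terminates. At termination, (5) and $\bar b\in P$ bound the error by $(30m^2+5)\delta r\le\omega$. ∎

**Remark 3.3.** Centroids can be avoided. If $P$ is an ellipsoid, the cut in step 3 is deep enough for the shallow-cut ellipsoid update [12, Section 3.3]. This update costs $O(m^2)$ operations and reduces the volume by a factor depending only on $m$. With it, the upper bounds below change only in their dependence on the dimensions.

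## 4 A Newton-type method with displaced approximation steps

We begin with the approximation of a prescribed solution, component by component.

**Algorithm 3.** Input: $x^{(0)}$, $r_0>0$ and $\kappa$. Put $r_j:=2^{-j^2/m}r_0$.

1. Set $P_i:=\mathcal B_{2\kappa}(0)$ for $i=1,\dots,n$, and $j:=0$.
2. For $i=1,\dots,n$, let $x^{(j+1)}_i$ be the output of Algorithm 2 with input $(e_i,x^{(j)},r_j,r_{j+1}/\sqrt n,P_i)$.
3. Increase $j$ by one and go to 2.

**Theorem 4.1.** *Let $\bar x\in S$, and assume that for each $i$ there is a vector $\bar b_i$ such that Assumption 1 holds with $(u,\bar b)=(e_i,\bar b_i)$. If $\|x^{(0)}-\bar x\|\le r_0$ and $560m^2\sqrt n\,\varrho r_0\le1$, then Algorithm 3 yields*

$$\|x^{(j)}-\bar x\|\le2^{-j^2/m}r_0\qquad\forall j.$$

*The iterate $x^{(j)}$ is obtained after at most $9nj+4nm\log(70m^2\sqrt n\,\kappa)$ projections.*

*Proof.* We have $r_j^2/r_{j+1}=2^{(2-(j-1)^2)/m}r_0\le4r_0$, so $140m^2\varrho r_j^2\le r_{j+1}/\sqrt n$. If $\|x^{(j)}-\bar x\|\le r_j$, then by Proposition 3.2 each component of $x^{(j+1)}-\bar x$ has modulus at most $r_{j+1}/\sqrt n$. The error estimate follows by induction.

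To compute $x^{(j)}$, each $P_i$ is used in $j$ calls, for which we may take $q=2^{-2j/m}/\sqrt n$. These calls perform at most $8j+4m\log(70m^2\sqrt n\,\kappa)$ cuts. Adding the $j$ final projections and summing over $i$ gives the bound. ∎

**Corollary 4.2.** *Let $F$ be strongly metrically subregular at $(\bar x,0)$ with modulus $\kappa$, and let every limiting normal to $\operatorname{gph}F$ at $(\bar x,0)$ be proximal. Then the conclusions of Theorem 4.1 hold whenever $r_0$ is sufficiently small and $\|x^{(0)}-\bar x\|\le r_0$. If $\operatorname{gph}F$ is convex, $r_0$ may be arbitrary.*

*Proof.* Apply Lemma 2.2(i) with $u=e_i$. In the convex case $\varrho=0$. ∎

The condition on the normals holds for prox-regular graphs. In particular, it holds for $F=f+Q$, where $f$ has a locally Lipschitz Jacobian and $Q$ has a closed convex graph. Theorem 4.1 does not even require semismoothness\*. For instance, it applies at the origin to $F(x)=x+x^2\sin(1/x)$, $F(0)=0$, although $F(x)-F'(x)x$ is not $o(|x|)$.

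We now turn to convex multifunctions with non-isolated solutions. By Lemma 2.2(ii), Algorithm 2 with $u=\pm e_i$ approximates the smallest box containing $S$. When this box stops shrinking, we fix a coordinate. For $t\in\mathbb R$, define $F_{i,t}:\mathbb R^{n-1}\rightrightarrows\mathbb R^{m+1}$ by

$$\operatorname{gph}F_{i,t}:=\{(x_{-i},(x_i-t,y))\mid(x,y)\in\operatorname{gph}F\},$$

where $x_{-i}$ is $x$ without its $i$-th component. This graph is an isometric copy of $\operatorname{gph}F$, so a projection onto it costs one projection onto $\operatorname{gph}F$. The solutions of $F_{i,t}$ correspond to the slice $S^t:=\{x\in S\mid x_i=t\}$.

**Lemma 4.3.** *Let $\operatorname{gph}F$ be convex and let (2) hold on all of it. Assume that $[t-h,t+h]\subset\{x_i\mid x\in S\}$ and $\operatorname{diam}S\le\Lambda h$ with $h,\Lambda>0$. Then $S^t\ne\emptyset$, and $F_{i,t}$ satisfies (2) on its whole graph with modulus $(1+2\Lambda)\kappa$.*

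*Proof.* Let $(x,y)\in\operatorname{gph}F$ and let $x'$ be the projection of $x$ onto $S$. By symmetry we may assume that $x'_i\ge t$. Choose $x''\in S$ with $x''_i=t-h$. The segment from $x'$ to $x''$ meets $S^t$ after at most the fraction $(x'_i-t)/h$ of its length. Therefore

$$\operatorname{dist}(x,S^t)\le\|x-x'\|+\Lambda(x_i'-t)\le\kappa\|y\|+\Lambda(|x_i-t|+\kappa\|y\|)\le(1+2\Lambda)\kappa\|(x_i-t,y)\|.$$

Deleting the $i$-th component does not increase the left-hand side. ∎

**Algorithm 4.** Input: $x^{(0)}$, $r_0>0$ and $\kappa$. Put $r_j:=2^{-j^2/s}r_0$.

1. Set $\tilde F:=F$, $\tilde x:=x^{(0)}$, $\tilde\kappa:=\kappa$ and $j:=0$. Declare all coordinates free.
2. For each free $i$, initialize $P_i^+$ and $P_i^-$ as the ball $\mathcal B_{2\tilde\kappa}(0)$ in the image space of $\tilde F$.
3. Set $\omega:=r_{j+1}/(4\sqrt n)$. For each free $i$, apply Algorithm 2 to $\tilde F$ with the inputs $(e_i,\tilde x,r_j,\omega,P_i^+)$ and $(-e_i,\tilde x,r_j,\omega,P_i^-)$. Denote the outputs by $\beta_i$ and $-\alpha_i$. Select a free $i$ with the largest $\beta_i-\alpha_i$.
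4. If $\beta_i-\alpha_i\le6\omega$, set $\tilde x:=(\alpha+\beta)/2$ and let $x^{(j+1)}$ be $\tilde x$ completed by the values of the fixed coordinates. Then increase $j$ by one and go to 3.
5. Otherwise fix the $i$-th coordinate at $t:=(\alpha_i+\beta_i)/2$, and set $\tilde F:=\tilde F_{i,t}$, $\tilde x:=\tilde x_{-i}$, $\tilde\kappa:=9\sqrt n\,\tilde\kappa$. If a free coordinate is left, go to 2. If not, stop and let all further iterates be the vector of fixed values.

**Theorem 4.4.** *Let $\operatorname{gph}F$ be convex, let (2) hold on all of it, and let $S\subset\mathcal B_{r_0}(x^{(0)})$. Then there is some $\bar x\in S$ such that Algorithm 4 yields*

$$\|x^{(j)}-\bar x\|\le2^{-j^2/s}r_0\qquad\forall j.$$

*The iterate $x^{(j)}$ is obtained after at most $18n^2j+Cn^2s(\log\kappa+n\log s)$ projections, where $C$ is an absolute constant.*

*Proof.* We claim that whenever step 3 begins, the set $\tilde S:=\tilde F^{-1}(0)$ is nonempty and contained in $\mathcal B_{r_j}(\tilde x)$, and $\tilde F$ satisfies (2) on its whole graph with modulus $\tilde\kappa$. This is true initially.

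Each time step 2 is executed, choose for every $u=\pm e_i$ a maximizer of $\langle u,\cdot\rangle$ over the compact set $\tilde S$, together with a vector $\bar b$ from Lemma 2.2(ii). Keep these choices until $\tilde F$ changes. Then Assumption 1 holds with $\varrho=0$. As long as the claim holds, Proposition 3.2 gives

$$\Big|\beta_i-\max_{x\in\tilde S}x_i\Big|\le\omega,\qquad\Big|\alpha_i-\min_{x\in\tilde S}x_i\Big|\le\omega\qquad\text{for all free }i.$$

In step 4, every point of $\tilde S$ thus differs from $(\alpha+\beta)/2$ by at most $4\omega$ in each coordinate. Hence $\tilde S\subset\mathcal B_{r_{j+1}}((\alpha+\beta)/2)$, and the claim is preserved.

In step 5, put $h:=(\beta_i-\alpha_i)/3>2\omega$. The range of $x_i$ over $\tilde S$ contains $[\alpha_i+\omega,\beta_i-\omega]\supset[t-h,t+h]$. The range of every free coordinate has length at most $3h+2\omega\le4h$, so $\operatorname{diam}\tilde S\le4\sqrt n\,h$. Lemma 4.3 with $\Lambda=4\sqrt n$ shows that the claim is preserved again. If no free coordinate is left, it shows that the fixed values form a solution.

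Completed by the fixed values, the sets $\tilde S$ form a finite decreasing chain of nonempty subsets of $S$. Any point $\bar x$ of the last one satisfies the error estimate.

Until $x^{(j)}$ is known, step 3 is executed at most $j+n$ times, which amounts to at most $2n(j+n)$ calls. At most $2n^2$ bodies $P_i^\pm$ are ever created. We apply Proposition 3.2 with $q=2^{-2j/s}/(4\sqrt n)$, using that the image space has dimension at most $s$. Each body then undergoes at most

$$8j+4s\log\big(280s^2\sqrt n\,(9\sqrt n)^n\kappa\big)$$

cuts. Adding up the calls and the cuts completes the proof. ∎

Neither the boundedness of $S$ nor the global validity of (2) is essential.

**Theorem 4.5.** *Let $\operatorname{gph}F$ be convex. Suppose we are given $x^{(0)}$, $\rho>0$ and $\kappa$ such that $\operatorname{dist}(x^{(0)},S)\le\rho$ and (2) holds for all $(x,y)\in\operatorname{gph}F$ with $x\in\mathcal B_{3\rho}(x^{(0)})$. Then one can generate a sequence converging to a solution such that, for every $\varepsilon\in(0,\rho]$, the error is at most $\varepsilon$ after*

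$$Cn^2\Big(\sqrt{s\log(2\rho/\varepsilon)}+s\log\kappa+sn\log s\Big)$$

*projections onto $\operatorname{gph}F$. Here $C$ is an absolute constant.*

*Proof.* Put $U:=\mathcal B_{2\rho}(x^{(0)})$ and define $H:\mathbb R^n\rightrightarrows\mathbb R^{m+n}$ by

$$\operatorname{gph}H:=\Big\{\Big(\frac{x+x'}{\sqrt2},\Big(y,\frac{x-x'}{\sqrt2}\Big)\Big)\ \Big|\ (x,y)\in\operatorname{gph}F,\ x'\in U\Big\}.$$

This is an isometric copy of $\operatorname{gph}F\times U$, so a projection onto it costs one projection onto $\operatorname{gph}F$. Moreover, $H^{-1}(0)=\sqrt2\,(S\cap U)$. We claim that

$$\operatorname{dist}(x',S\cap U)\le4(\|x-x'\|+\kappa\|y\|)\qquad\forall(x,y)\in\operatorname{gph}F,\ x'\in U.\tag{9}$$

Fix $c\in S\cap\mathcal B_\rho(x^{(0)})$. If $\|x-x'\|\ge\rho$, then (9) follows from $\|x'-c\|\le3\rho$. Otherwise $x\in\mathcal B_{3\rho}(x^{(0)})$, and thus

$$D:=\operatorname{dist}(x',S)\le\|x-x'\|+\kappa\|y\|.$$

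The projection $x''$ of $x'$ onto $S$ satisfies $\|x''-x^{(0)}\|\le2\rho+D$ and $\|x''-c\|\le\|x'-c\|\le3\rho$. Hence $x''+\frac D{\rho+D}(c-x'')$ belongs to $S\cap U$ and has distance at most $4D$ from $x'$. This proves (9).

With $\xi:=(x+x')/\sqrt2$ and $\eta:=(x-x')/\sqrt2$ we have $\xi=\sqrt2x'+\eta$. So (9) gives

$$\operatorname{dist}(\xi,H^{-1}(0))\le9\|\eta\|+4\sqrt2\,\kappa\|y\|\le11\kappa\|(y,\eta)\|.$$

Apply Theorem 4.4 to $H$ with the input $\sqrt2x^{(0)}$, $2\sqrt2\rho$, $11\kappa$, and divide the iterates by $\sqrt2$. The error of the $j$-th iterate is at most $2\rho\,2^{-j^2/(s+n)}$, and the assertion follows. ∎

If $F$ is metrically subregular at $(\bar x,0)$, the hypotheses on $x^{(0)}$, $\rho$ and $\kappa$ hold for all small $\rho$ and all $x^{(0)}\in\mathcal B_\rho(\bar x)$. The modulus enters the bound only through an additive logarithmic term.

**Corollary 4.6.** *Let $C_1,\dots,C_l\subset\mathbb R^n$, $l\ge2$, be closed convex sets with intersection $\Gamma$. Assume that $\operatorname{dist}(x^{(0)},\Gamma)\le\rho$ and*

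$$\operatorname{dist}(x,\Gamma)\le\kappa\max_i\operatorname{dist}(x,C_i)\qquad\forall x\in\mathcal B_{3\rho}(x^{(0)}).$$

*Then a point within distance $\varepsilon\le\rho$ of $\Gamma$ can be found with $O(\sqrt{\log(2\rho/\varepsilon)}+\log\kappa)$ projections onto the sets $C_i$. The implied constant depends only on $n$ and $l$.*

*Proof.* We use the product space of [18]. For $(x^1,\dots,x^l)\in\mathbb R^{nl}$ with mean $x$, take as orthonormal coordinates $\xi:=\sqrt l\,x$ and the component $y$ orthogonal to the diagonal. Then $\|y\|^2=\sum_i\|x^i-x\|^2$. In these coordinates $C_1\times\dots\times C_l$ is the graph of a mapping with solution set $\sqrt l\,\Gamma$. It satisfies the assumptions of Theorem 4.5 with the data $\sqrt l\,x^{(0)}$, $\sqrt l\,\rho$ and $\sqrt l\,\kappa$. ∎

## 5 Lower bounds

Let $\mathcal C_{n,m}$ be the class of mappings $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with closed convex graph that have a solution $\bar x\in\mathcal B_1(0)$ with

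$$\|x-\bar x\|\le2\|y\|\qquad\forall(x,y)\in\operatorname{gph}F.$$

By Corollary 4.2, Algorithm 3 solves all these problems with $O(n\sqrt{m\log(1/\varepsilon)})$ projections as $\varepsilon\to0$. We show that the dependence on $\varepsilon$ and $m$ cannot be improved, even by methods that receive much more information.

**Definition 5.1.** In its $k$-th step, a *deterministic projection method* chooses a query point $p^{(k)}\in\mathbb R^n\times\mathbb R^m$. It receives the exact projection of $p^{(k)}$ onto $\operatorname{gph}F$ and the germ of $\operatorname{gph}F$ at this projection, and then it outputs $x^{(k)}$. Queries and outputs are arbitrary functions of the answers received so far.

A *randomized projection method* is a deterministic one drawn at random, in such a way that for each $F$ the queries and outputs are random variables. A method is *undisplaced* if all its queries lie in $\mathbb R^n\times\{0\}$.

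Two sets have the same germ at a point if they agree in a neighborhood of it. So the germ determines all tangent cones, normal cones and coderivatives at that point.

Our examples hide the value at the origin of a convex function on $\mathbb R^d$. A *state* is a triple $(\phi,K,I)$ consisting of

- a box $K\subset\mathcal B_1(0)\subset\mathbb R^d$, that is, a product of compact intervals,
- an interval $I=[t_0,t_0+\lambda]$ with $\lambda>0$,
- a convex 1-Lipschitz function $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)\le t_0$.

A convex 1-Lipschitz function $\psi$ is *compatible* with the state if

$$\phi\le\psi\le\max\{\phi,\ \max I+\sigma_K\}.$$

The state *settles* a point $p\in\mathbb R^d\times\mathbb R$ if the projection $(\hat y,\hat t)$ of $p$ onto $\operatorname{epi}\phi$ satisfies $\hat t>\max I+\sigma_K(\hat y)$. In this case, for every compatible $\psi$, the set $\operatorname{epi}\psi\subset\operatorname{epi}\phi$ agrees with $\operatorname{epi}\phi$ near $(\hat y,\hat t)$. Hence all compatible functions give the same projection of $p$ and the same germ.

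A *refinement* of the state is built as follows. Choose an index $i$, a number $a$ in the $i$-th interval of $K$ and $t\in\{t_0+\lambda/4,\,t_0+3\lambda/4\}$. Put

$$\ell(y):=t+\max\{\langle a',y\rangle\mid a'\in K,\ a'_i=a\}.\tag{10}$$

Then choose a box $K'\subset K$ and $0<\lambda'\le\lambda/8$, and form $(\max\{\phi,\ell\},K',[t,t+\lambda'])$. This is again a state. Since $\ell\le\max I+\sigma_K$, every function compatible with it is compatible with $(\phi,K,I)$.

**Lemma 5.2.** *Let $p=(\eta,\tau)$ and $h\in(0,1]$ satisfy $|\eta_i-(t-\tau)a|\ge\lambda h/8$. Then the projection $(\hat y,\hat t)$ of $p$ onto $\operatorname{epi}\max\{\phi,\ell\}$ fulfills*

$$\max\{\|\hat y\|,\ \hat t-\ell(\hat y)\}\ge\lambda h/32 .$$

*Proof.* Suppose that both numbers are less than $\theta:=\lambda h/32$. Since $|\ell(\hat y)-t|\le\|\hat y\|$, we get $|\hat t-t|<2\theta$ and

$$\hat t>t-\theta>t_0+\theta>\phi(\hat y).$$

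So $(\hat y,\hat t)$ is interior to $\operatorname{epi}\phi$, and by convexity it is the projection of $p$ onto $\operatorname{epi}\ell$. The latter set is invariant under translations along $(e_i,a)$, whence $\eta_i-\hat y_i+a(\tau-\hat t)=0$. It follows that

$$|\eta_i-(t-\tau)a|=|\hat y_i+a(\hat t-t)|<3\theta<\lambda h/8,$$

a contradiction. ∎

We use two rules. Each specifies a finite list of refinements that does not depend on any query.

**Rule I** (for a given index $i$). Write $K=\prod_\nu[c_\nu-h_\nu,c_\nu+h_\nu]$ and assume $h:=\min_\nu h_\nu>0$. Allow both values of $t$ and both values $a=c_i\pm h_i/2$. Let the $i$-th interval of $K'$ be either

$$[c_i-h_i,\ c_i-\tfrac34h_i]\qquad\text{or}\qquad[c_i+\tfrac34h_i,\ c_i+h_i].$$

Shrink all other intervals about their centers by the factor $1-1/d$, and put $\lambda':=\lambda h^2/(256d)$. This gives eight refinements.

**Rule II** (for $d=1$, nondecreasing $\phi$, $K=[a,1]$ with $a\ge\frac12$, and a given $\gamma\in(0,1-a)$). Allow both values of $t$. Put $\ell(y):=t+ay$, $K':=[a+\gamma,1]$ and $\lambda':=\lambda\gamma/64$. This gives two refinements, whose functions are again nondecreasing.

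**Lemma 5.3.** *Every point $p=(\eta,\tau)$ is settled by one of the refinements of Rule I. Every point $p=(0,\tau)$ is settled by one of the refinements of Rule II.*

*Proof.* In both cases choose $t$ with $|t-\tau|\ge\lambda/4$.

For Rule I, the two possible values of $\eta_i-(t-\tau)a$ differ by at least $\lambda h/4$. Hence Lemma 5.2 applies for one choice of $a$. Let $(\hat y,\hat t)$ be the resulting projection, which does not depend on $K'$. Take the left interval for $K'$ if $\hat y_i\ge0$, and the right one otherwise. Then

$$\ell(\hat y)-t-\sigma_{K'}(\hat y)\ge\frac{h_i}4|\hat y_i|+\sum_{\nu\ne i}\frac{h_\nu}d|\hat y_\nu|\ge\frac h{4d}\|\hat y\|.$$

Consequently,

$$\hat t-t-\sigma_{K'}(\hat y)\ge\hat t-\ell(\hat y)+\frac h{4d}\|\hat y\|\ge\frac{\lambda h^2}{128d}>\lambda',$$

which means that $p$ is settled.

For Rule II, Lemma 5.2 applies with $h=1$ because $a\ge\frac12$. Moreover $\hat y\le0$, since otherwise $(0,\hat t)$ would be a point of the epigraph closer to $p$. Thus

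$$\hat t-t-\sigma_{K'}(\hat y)=\hat t-\ell(\hat y)+\gamma|\hat y|\ge\lambda\gamma/32>\lambda'.\qquad∎$$

**Theorem 5.4.** *There is an absolute constant $C$ such that the following holds for all $n\ge1$ and $m\ge3$.*

(i) *For every deterministic or randomized projection method there is a mapping $F\in\mathcal C_{n,m}$ such that, almost surely, no $x^{(k)}$ equals $\bar x$ and*

$$\|x^{(k)}-\bar x\|\ge2^{-Ck^2/m}\qquad\text{for all sufficiently large }k.$$

(ii) *For every undisplaced method the same holds with the lower bound $k^{-Ck}$.*

*Proof.* For (i) take $d:=\lfloor(m-1)/2\rfloor\ge m/4$, and for (ii) take $d:=1$.

*Step 1: a tree of states.* Each node of the tree is a pair of states $(\phi^+,K^+,I)$, $(\phi^-,K^-,-I)$. At the root, $\phi^\pm\equiv-\frac12$ and $I=[-\frac12,\frac12]$. The boxes at the root are $[-d^{-1/2},d^{-1/2}]^d$ for (i) and $[\frac12,1]$ for (ii). At depth $j\ge0$ we use Rule I with $i=1+(j\bmod d)$ for (i). For (ii) we use Rule II with $\gamma=1/((j+2)(j+3))$, so that the boxes at depth $j$ are $[1-\frac1{j+2},1]$.

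To form a child, first refine the first state, obtaining an interval $I'\subset I$. Next refine $(\phi^-,K^-,-I')$, obtaining an interval $-I''\subset-I'$. Finally replace $I'$ by $I''$ in the first state. Shrinking the interval of a state yields a state, keeps settled points settled, and creates no new compatible functions. Each node has 64 children in case (i) and 4 in case (ii).

The length $\lambda_j$ of the interval depends only on the depth $j$. The tree has the following two properties.

(a) For each node and any points $p^+,p^-$, of the form $(0,\tau^\pm)$ in case (ii), there is a child whose two states settle $p^+$ and $p^-$, respectively. This follows by applying Lemma 5.3 twice.

(b) For each node at depth $j$ and each $\tau\in\mathbb R$, there is a child with $\operatorname{dist}(\tau,I'')\ge\lambda_{j+1}$. Indeed, choose the first refinement with $|t-\tau|\ge\lambda_j/4$, and use $\lambda_{j+1}\le\lambda'\le\lambda_j/8$.

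In case (i), any $d$ consecutive levels multiply each side of the boxes by $\frac18(1-1/d)^{d-1}\ge2^{-5}$. At depth $j$ we therefore have $h\ge d^{-1/2}2^{-5(j/d+1)}$ and $\lambda_{j+1}=\lambda_jh^4/(256d)^2$. In case (ii), $\lambda_{j+1}=\lambda_j\,(64(j+2)(j+3))^{-2}$. Hence, for all large $j$,

$$\lambda_j\ge2^{-11j^2/d}\quad\text{in case (i)},\qquad\lambda_j\ge j^{-5j}\quad\text{in case (ii)}.\tag{11}$$

*Step 2: the mapping of a branch.* Along an infinite branch, the intervals $I_j$ shrink to a point $\bar t$, and the functions $\phi_j^\pm$ increase to convex 1-Lipschitz functions $\psi^\pm$. These are compatible with all the respective states on the branch. Since $\phi^\pm_{j+1}(0)\in\pm I_j$, we have $\psi^\pm(0)=\pm\bar t$.

Write $y=(y_0,y^+,y^-,y')\in\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R^{m-2d-1}$, and define

$$\operatorname{gph}F:=\Big\{(x,y)\ \Big|\ \psi^+(y^+)\le\frac{y_0+x_1}{\sqrt2},\ \ \psi^-(y^-)\le\frac{y_0-x_1}{\sqrt2},\ \ x_2=\dots=x_n=0\Big\}.\tag{12}$$

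Then $\bar x:=\sqrt2\,\bar t\,e_1\in\mathcal B_1(0)$ is a solution. On the graph we have

$$\|x-\bar x\|\le y_0+\sqrt2\max\{\|y^+\|,\|y^-\|\}\le2\|y\|,$$

so $F\in\mathcal C_{n,m}$.

A fixed orthogonal transformation maps $\operatorname{gph}F$ onto the product of $\operatorname{epi}\psi^+$, $\operatorname{epi}\psi^-$ and a fixed subspace. A query $p$ thus induces queries $p^+$ and $p^-$ to the two epigraphs. For $p=(x,0)$ these are $p^\pm=(0,\pm x_1/\sqrt2)$. If a node settles $p^+$ and $p^-$, then all branches through it give the same answer to $p$.

*Step 3: a random branch.* Fix a deterministic method, and descend the tree by choosing children independently and uniformly. During the descent we process the list

$$p^{(1)},\ x^{(1)},\ p^{(2)},\ x^{(2)},\ \dots$$

from left to right, completing at most one item per level. A query is completed when the newly reached node settles its two induced queries. An output $x^{(k)}$ is completed when the newly reached node, at depth $j$ say, satisfies $\operatorname{dist}(x_1^{(k)}/\sqrt2,I_j)\ge\lambda_j$.

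The first uncompleted item is determined by the current node, because all earlier queries are settled. By (a) and (b), the next level completes this item with conditional probability at least $1/64$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma show that the following event has probability one:

(E) For all large $j$, at least $j/100$ items have been completed by depth $j$.

On this event every item is eventually completed, so $x^{(k)}\ne\bar x$ for all $k$. For large $k$, the output $x^{(k)}$ is completed by depth $200k$, and hence $\|x^{(k)}-\bar x\|\ge\lambda_{200k}$. Together with (11), this proves the theorem for deterministic methods.

For a randomized method, the number of items completed on the way to a given node can be read off from the run on one fixed branch through that node. Therefore (E) is jointly measurable in the branch and the random choice of the method. By Fubini's theorem there is a branch for which (E) holds almost surely. ∎

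In particular, no projection method converges with an R-order greater than one on all of $\mathcal C_{n,m}$.

Corollary 4.6 is optimal in $\varepsilon$ as well, already for two sets in $\mathbb R^4$. To see this, let $F\in\mathcal C_{1,3}$, $C_1:=\operatorname{gph}F$ and $C_2:=\mathbb R\times\{0\}$. Projections onto $C_2$ carry no information about $F$. If $(x,y)$ is the projection of a point $z$ onto $C_1$, then $\|y\|\le\operatorname{dist}(z,C_1)+\operatorname{dist}(z,C_2)$. Hence

$$\|z-(\bar x,0)\|\le\operatorname{dist}(z,C_1)+\sqrt5\,\|y\|\le6\max_i\operatorname{dist}(z,C_i),$$

so these problems satisfy the assumptions of the corollary with $x^{(0)}=0$, $\rho=1$ and $\kappa=6$.

We close by comparing the new method with Algorithm 1.

**Example 5.5.** Let $m=n\ge3$ and let $F$ be of the form (12). Run Algorithm 1 with exact projections. If $x_1\ne\bar x_1$, then exactly one of the points $(0,\pm x_1/\sqrt2)$ lies outside its epigraph, and its projection supplies a normal $(a,-1)$ with $\|a\|\le1$. Together with the normals $(e_i,0)$, $i\ge2$, this gives $A=\operatorname{diag}(\mp1/\sqrt2,1,\dots,1)$. Then (3) holds with $L=1$ and $M=\sqrt{2(n+1)}$, so the method converges locally superlinearly.

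Now apply Theorem 5.4(ii) to this method with a starting point drawn uniformly from $\mathcal B_2(0)$. We obtain a mapping (12) on which, for almost every such starting point, the error is eventually at least $k^{-Ck}$. On the same mapping, Algorithm 3 has an error of at most $2^{-ck^2}$ after $k$ projections, for some $c>0$ and all large $k$. △

Up to the constant in the exponent, this is the worst case for Algorithm 1.

**Proposition 5.6.** *Let $\operatorname{gph}F$ be convex. Let $x^{(k)}$ be an infinite run of Algorithm 1 that satisfies (3) and converges superlinearly to $\bar x\in S$. Then $\|x^{(k)}-\bar x\|\le k^{-k/(5n^2)}$ for all large $k$.*

*Proof.* Put $\Delta_k:=\|x^{(k)}-\bar x\|$. In iteration $k$, let $w_k:=(\hat x-\bar x,\hat y)$ and $V_k:=(A\ \ {-B})$, where $A$ and $B$ are scaled so that $\|V_k\|_F=1$. Then $V_kw_k=A(x^{(k+1)}-\bar x)$, whence

$$\Delta_{k+1}/M\le\|V_kw_k\|\le\Delta_{k+1}.$$

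By convexity, $V_kw_k\ge0$ and $V_jw_k\le V_jw_j$ componentwise. So $(V_k-V_j)w_k\ge V_kw_k-V_jw_j$. Taking the scalar product with the nonnegative unit vector $V_kw_k/\|V_kw_k\|$, we get for all large $k$ and all $j>k$

$$L\Delta_k\|V_k-V_j\|_F\ge\Delta_{k+1}/M-\Delta_{j+1}\ge\Delta_{k+1}/(2M).$$

For $q\in(0,1)$, the matrices $V_k$ with large $k$ and $\Delta_{k+1}\ge q\Delta_k$ are therefore mutually $q/(2LM)$ apart. They lie in the unit ball of a space of dimension $2n^2$, so there are only $O(q^{-2n^2})$ of them. With $q=k^{-1/(4n^2)}$, all but $O(\sqrt k)$ of the first $k$ ratios $\Delta_{j+1}/\Delta_j$ are less than $q$. Since only finitely many ratios exceed one, the assertion follows. ∎

## 6 Conclusion

The choice of the point projected in the approximation step determines how fast a convex inclusion can be solved. With the points $(x,0)$ the worst-case error decays like $k^{-\Theta(k)}$, whereas with displaced points it decays like $2^{-\Theta(k^2)}$. The gain comes from learning fixed coderivative elements at a solution, so that information gathered at one scale is reused at all later ones. Access to the coderivatives at the computed graph points does not improve this order.

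The dependence of our bounds on $\varepsilon$ is optimal, and for fixed $n$ so is the dependence of the leading term on $m$. We have not determined the optimal dependence on $n$. The algorithms need bounds on the subregularity modulus and on the initial distance, and their constants were chosen for short proofs, not for numerical performance. For nonconvex graphs, Theorem 4.1 requires proximal normals at the solution, which graphs of normal-cone mappings often lack. An extension to such graphs remains open.
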